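# Smallest Classical Reformulations of Generalized Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized bilevel program the follower solves a variational inequality, while in a classical one the follower minimizes. We ask how many variables a minimizing follower needs to reproduce the solution map of a strongly monotone variational inequality over a fixed convex set in $R^m$. The new follower minimizes a $C^2$ function with positive definite Hessian plus a convex function independent of the leader, and its solution may be transformed by a $C^1$ map. For $C^2$ data, the gap function gives such a reformulation with $2m$ variables. We prove sharp lower bounds for the mappings $My+x$ with $M$ positive definite and $m\ge3$. On one convex body, every nonsymmetric $M$ requires $2m$ variables. The worst case over pointed polyhedral cones with nonempty interior is exactly $2m-1$. On the orthant, if $M$ has no zero minor, the least number is $m$ when $DM$ is symmetric for some nonsingular diagonal $D$, and $2m-2$ otherwise.

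**Key words:** Generalized bilevel programming, variational inequality, gap function, piecewise linear map, principal minors.

**AMS subject classification:** 90C33, 90C31, 49J52, 15A15

## 1 Introduction

We study the *generalized bilevel programming problem* (GBLP) of Ye, Zhu and Zhu [12] with a fixed lower level constraint set:

$$\text{minimize } f(x,y)\quad\text{subject to } x\in X,\ y\in S(x),\tag{1}$$

$$S(x)=\{y\in Y:\langle F(x,y),y-u\rangle\le0\quad\forall u\in Y\}.$$

Here $X\subset R^n$, the set $Y\subset R^m$ is nonempty, closed and convex, and $F$ is smooth and strongly monotone in $y$. The leader picks $x$, and the follower replies with the only element $s(x)$ of $S(x)$. We call $s$ the *response*.

When $F=\nabla_yg$, the follower minimizes $g(x,\cdot)$ over $Y$ and (1) is a classical bilevel program. The word "generalized" is used in [12] because $F$ need not be a gradient. The leader, however, sees only $s$. Suppose that another follower, who does minimize, has a response $z(x)\in R^N$, and that $s(x)=\pi(x,z(x))$ for a smooth map $\pi$. Then for every $f$ and $X$, problem (1) is the classical problem with objective $f(x,\pi(x,z))$. *How small can $N$ be?*

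We require the new follower to be as regular as the old one. Its objective is a $C^2$ function with positive definite Hessian in $z$, plus a convex function of $z$ alone which carries the constraints. The least $N$ that works near a point $x_0$ is called the *classical dimension* of $s$ at $x_0$. A nonsymmetric Jacobian of $s$ is no obstacle in itself, since $\pi$ can absorb any smooth map. The obstacle turns out to lie in the kinks of $s$, where strict complementarity fails.

If $F$ is $C^2$, the classical dimension is at most $2m$. Our main results give its exact value at $x_0=0$ for $F(x,y)=My+x$, with $M$ positive definite and $m\ge3$.

| Constraint set $Y$ | Assumption on $M$ | Classical dimension |
|---|---|---|
| the convex body of Theorem 4.1 | none | $m$ if $M=M^\top$, otherwise $2m$ |
| the polyhedral cones of Theorem 4.2 | $\operatorname{rank}(M-M^\top)\ge m-1$ | $2m-1$ |
| $R^m_+$ (Theorem 5.1) | no zero minor | $m$ if $M$ is symmetrizable, otherwise $2m-2$ |

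Here *symmetrizable* means that $DM$ is symmetric for some nonsingular diagonal $D$. Thus an arbitrarily small asymmetry can double the size of the follower. On the orthant, the lower bound $2m-2$ also applies to the number of constraints of a follower whose constraints depend on $x$, provided they are affine or have independent gradients (Theorem 5.2).

There are several known ways of turning an equilibrium problem into a minimization problem. They include the gap functions of Auchmuty [1] and Fukushima [4], whose convexity for affine $F$ is studied in [7], and the quadratic program associated with a linear complementarity problem [3]. Our upper bound $2m$ adapts these ideas. Hempel, Goulart and Lygeros [6] obtain every continuous piecewise affine map into $R^m$ from a parametric linear program with at most $2m$ variables, using constraints that depend on the parameter and whose number grows with the number of pieces. Aussel, Salas and Schmidt [2] reduce optimistic problems with several followers to problems with one, using a copy of the followers' variables and additional optimality inequalities.

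These results are constructions. In the other direction, it is well known that a proximal map must itself be a gradient [5, 10]. We know of no earlier lower bound above $m$ once auxiliary variables and an output map are allowed. Our bounds concern reformulations which keep the leader's variables and constraints as they are.

Section 2 defines classical models and proves the upper bound. Section 3 gives an exact formula for the classical dimension of a piecewise linear map. Convex bodies and polyhedral cones are treated in Section 4, and the orthant in Section 5. Section 6 contains examples.

## 2 Classical models and the gap function

In this section we make the question precise and show that $2m$ variables suffice.

**Definition 2.1** [Classical Model] Let $\Omega\subset R^n$ be open. A *classical model* of $s:\Omega\to R^m$ with $N$ variables consists of

- a $C^2$ function $g:\Omega\times R^N\to R$ with $\nabla^2_{zz}g$ positive definite everywhere,
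- a proper closed convex function $\psi:R^N\to(-\infty,\infty]$,
- a $C^1$ map $\pi:\Omega\times R^N\to R^m$,

such that for each $x\in\Omega$ the function $g(x,\cdot)+\psi$ has a minimizer $z(x)$, and $s(x)=\pi(x,z(x))$. The *classical dimension* $\operatorname{cd}(s,x_0)$ is the least $N$ for which such a model exists on some neighborhood of $x_0$.

**Remark 2.1** A constraint $z\in Z$ corresponds to the indicator function $\psi=\delta_Z$. Allowing a general $\psi$ strengthens our lower bounds, and the matching upper bounds make use of this freedom. The smoothness of $g$ excludes the trivial choice $g(x,y)=\|y-s(x)\|^2$.

**Theorem 2.1** *Let $F$ be $C^2$ on $\Omega\times R^m$, and suppose that $\langle\nabla_yF(x,y)e,e\rangle\ge\mu\|e\|^2$ for all $x,y,e$, where $\mu>0$. Then $s$ has a classical model on $\Omega$ with $2m$ variables, in which $\pi$ is a coordinate projection. If $Y$ is a cone with dual cone $Y^*$, one can take $\psi=\delta_{Y\times Y^*}$.*

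**Proof.** Fix $\alpha>1/(2\mu)$. For $z=(y,v)$ put $\pi(x,z)=y$ and

$$\psi(z)=\delta_Y(y)+\sup_{u\in Y}\langle -v,u\rangle,\qquad g_0(x,z)=\langle v,y\rangle+\frac\alpha2\|v-F(x,y)\|^2 .$$

The sum $g_0(x,\cdot)+\psi$ is nonnegative. It vanishes only at $z(x)=(s(x),F(x,s(x)))$, which is continuous in $x$ by strong monotonicity. With $e=\dot v-\nabla_yF\,\dot y$, the Hessian form of $g_0(x,\cdot)$ at $z(x)$ is

$$2\langle\dot v,\dot y\rangle+\alpha\|e\|^2\ \ge\ 2\mu\|\dot y\|^2-2\|e\|\|\dot y\|+\alpha\|e\|^2,$$

so it is positive definite.

It remains to obtain convexity away from $z(x)$. Fix $x_1\in\Omega$, and let $T$ be the second order Taylor polynomial of $g_0(x_1,\cdot)$ at $z_1=z(x_1)$. Take a smooth compactly supported function $\chi$ which equals $1$ near $0$, and put

$$g_1(x,z)=T(z)+\chi\big((z-z_1)/\epsilon\big)\big(g_0(x,z)-T(z)\big).$$

At $x=x_1$, the Hessian in $z$ of the last term tends uniformly to zero with $\epsilon$. Fix a small $\epsilon$. For $x$ near $x_1$, the function $g_1(x,\cdot)$ has a positive definite Hessian everywhere and equals $g_0(x,\cdot)$ near $z(x)$. Hence $z(x)$ is a local, and therefore global, minimizer of $g_1(x,\cdot)+\psi$. Convex combinations preserve both the minimizer and the positive definiteness. A smooth partition of unity in $x$ now gives $g$. ■

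**Remark 2.2** For $y\in Y$, Fenchel duality shows that the minimum of $g_0+\psi$ over $v$ is

$$G_\alpha(x,y)=\max_{u\in Y}\Big\{\langle F(x,y),y-u\rangle-\frac1{2\alpha}\|y-u\|^2\Big\}.$$

This is the differentiable gap function of [4], whose square root serves as an error bound in [12]. It is generally not $C^2$. The variables $v$ move its nonsmoothness into a term independent of $x$.

## 3 Classical dimension of a piecewise linear map

In this section we reduce the question to linear algebra. We write $C^{1,1}$ for the functions with globally Lipschitz gradient. We use Moreau's theorem [10] that a map is the proximal map of a proper closed convex function if and only if it is nonexpansive and is the gradient of a convex function.

**Definition 3.1** A map $\sigma$ is a *tangent map* of $s$ at $x_0$ if there are $x_k\to x_0$ and $t_k\downarrow0$ such that

$$\sigma(q)=\lim_{k\to\infty}\frac{s(x_k+t_kq)-s(x_k)}{t_k}\qquad\forall q\in R^n.$$

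**Lemma 3.1** *Suppose that $s$ has a classical model with $N$ variables near $x_0$. Then there are matrices $A,B,C$ such that every tangent map of $s$ at $x_0$ has the form*

$$\sigma(q)=A\nabla\varphi(Bq)+Cq,\qquad\varphi\in C^{1,1}(R^N),\tag{2}$$

*where only $\varphi$ depends on $\sigma$. Conversely, every map of the form (2) has a classical model on $R^n$ with $N$ variables.*

**Proof.** Put $z_0=z(x_0)$. On any sphere centered at $z_0$, the function $g(x_0,\cdot)+\psi$ exceeds its value at $z_0$ by at least a positive constant. The same then holds for $g(x,\cdot)+\psi$ with $x$ near $x_0$, and by convexity $z(x)$ lies inside the sphere. Thus $z(\cdot)$ is continuous at $x_0$.

After a linear change of the variable $z$, assume that $\nabla^2_{zz}g(x_0,z_0)$ is the identity. Let $P$ be the proximal map of $\psi$, and let $h(x,z)=z-\nabla_zg(x,z)$. Then

$$z(x)=P\big(h(x,z(x))\big),\qquad\nabla_zh(x_0,z_0)=0.$$

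Since $P$ is nonexpansive and $h$ is $C^1$, it follows that $z(\cdot)$ is Lipschitz near $x_0$. With $B=\nabla_xh(x_0,z_0)$ and $h_k=h(x_k,z(x_k))$ we obtain

$$\frac{z(x_k+t_kq)-z(x_k)}{t_k}=P_k(Bq)+o(1),\qquad P_k(u):=\frac{P(h_k+t_ku)-P(h_k)}{t_k}.$$

The maps $P_k$ are nonexpansive gradients which vanish at $0$. A subsequence converges locally uniformly to a nonexpansive gradient $\nabla\varphi$. This gives (2) with $A=\nabla_z\pi(x_0,z_0)$ and $C=\nabla_x\pi(x_0,z_0)$.

Conversely, let $\ell>0$ be a Lipschitz constant of $\nabla\varphi$. By Moreau's theorem, $u\mapsto(\nabla\varphi(u)+\ell u)/(2\ell)$ is the proximal map of some $\psi$. Take $g(x,z)=\frac12\|z-Bx\|^2$ and $\pi(x,z)=\ell A(2z-Bx)+Cx$. ■

We call a continuous map $\sigma:R^n\to R^m$ *piecewise linear* if it is linear on each of finitely many $n$-dimensional polyhedral cones, the *cells*, which cover $R^n$ and have disjoint interiors. A *wall* is an $(n-1)$-dimensional intersection of two cells with different Jacobians. By continuity, the two Jacobians differ by a matrix $\kappa\nu^\top$ with $\nu$ normal to the wall. We call $\kappa$ the *kink* and $\nu$ the *normal*. Their scaling will not matter.

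**Definition 3.2** An $m\times d$ matrix $V$ and an $n\times d$ matrix $W$ form a *compatible pair* for $\sigma$ if, at every wall, $V^\top\kappa$ is a scalar multiple of $W^\top\nu$.

**Lemma 3.2** *Let $\sigma$ be piecewise linear and of the form (2). Then its kinks lie in the range of $A$ and its normals lie in the range of $B^\top$. If $A^\top V=BW$, then $(V,W)$ is compatible.*

**Proof.** The map $\sigma-C$ takes values in the range of $A$ and is constant along $\ker B$. This proves the first assertion. For the second, put $\phi=\varphi\circ B$, so that

$$W^\top\nabla\phi(q)=V^\top(\sigma(q)-Cq).$$

If $q$ is interior to a cell, then $V^\top(\nabla\sigma(q)-C)W$ is the Hessian of $p\mapsto\phi(q+Wp)$ at $0$. Hence $(V^\top\kappa)(W^\top\nu)^\top$ is symmetric at every wall. This gives the conclusion when $W^\top\nu\ne0$.

Suppose that $W^\top\nu=0$. Let $a,b$ be corresponding columns of $V,W$. Take $q$ in the relative interior of the wall and a small $\epsilon>0$. Then

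$$\phi(q+t\nu+\epsilon b)-\phi(q+t\nu)=\int_0^\epsilon\langle a,(\sigma-C)(q+t\nu+rb)\rangle\,dr .$$

The left side is differentiable in $t$. Since $b$ is parallel to the wall, the one-sided derivatives of the right side at $t=0$ differ by $\pm\epsilon\langle a,\kappa\rangle\|\nu\|^2$. Therefore $V^\top\kappa=0$. ■

The next lemma shows that compatibility is also sufficient for integration.

**Lemma 3.3** *Let $(V,W)$ be compatible for a piecewise linear map $\sigma$, and let $W$ have rank $d$. Then there is $\phi\in C^{1,1}(R^n)$ such that $W^\top\nabla\phi-V^\top\sigma$ is linear.*

**Proof.** Choose coordinates $q=(p,r)\in R^d\times R^{n-d}$ in which the columns of $W$ are the first $d$ unit vectors. Write the unit normal of a wall as $\nu=(\nu',\nu'')$. Across this wall, the Jacobian of $\rho=V^\top\sigma$ jumps by $c\,\nu'\nu^\top$ for some scalar $c$. Subtract a linear map from $\rho$ so that it vanishes on one cell. Then $\nabla_p\rho$ is symmetric on every cell.

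Let $\rho_\epsilon$ be a standard mollification of $\rho$, and put

$$\phi_\epsilon(p,r)=\int_0^1\langle p,\rho_\epsilon(tp,r)\rangle\,dt .$$

Since $\nabla_p\rho_\epsilon$ is symmetric, $\nabla_p\phi_\epsilon=\rho_\epsilon$. Thus the second derivatives of $\phi_\epsilon$ which involve $p$ are bounded by the Lipschitz constant of $\rho$.

The distribution $\partial_i\partial_j\rho$ is the sum, over the walls, of $c\,\nu'\nu_i\nu_j$ times the surface measure of the wall. The mollified surface measure of a wall is at most that of the whole hyperplane $\nu^\perp$. The latter equals $\theta(\langle\nu,q\rangle)$ for a probability density $\theta$ on $R$, depending on $\nu$ and $\epsilon$. Consequently

$$|\partial_{r_i}\partial_{r_j}\phi_\epsilon(p,r)|\le\sum_{\rm walls}|c|\int_0^1|\langle\nu',p\rangle|\,\theta\big(t\langle\nu',p\rangle+\langle\nu'',r\rangle\big)\,dt\le\sum_{\rm walls}|c| .$$

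The functions $\phi_\epsilon$ converge locally uniformly and have uniformly bounded Hessians. Their limit $\phi$ belongs to $C^{1,1}$ and satisfies $\nabla_p\phi=\rho$. ■

**Theorem 3.1** *Let $\sigma:R^n\to R^m$ be piecewise linear, with kinks spanning $R^m$ and normals spanning $R^n$. Let $d(\sigma)$ be the largest $d$ for which there is a compatible pair with $d$ columns and $\operatorname{rank}V=\operatorname{rank}W=d$. Then $d(\sigma)\ge1$ and*

$$\operatorname{cd}(\sigma,0)=n+m-d(\sigma).$$

**Proof.** Choose a vector $b$ parallel to no wall. Then $(a,b)$ is compatible for every $a\in R^m$, so $d(\sigma)\ge1$.

Suppose that there is a model with $N$ variables near $0$. Since $\sigma$ is a tangent map of itself, it has the form (2). By Lemma 3.2, $A$ has rank $m$ and $B$ has rank $n$. The ranges of $A^\top$ and $B$ therefore meet in a subspace of $R^N$ of dimension at least $n+m-N$. Writing a basis of this subspace as the columns of $A^\top V=BW$, we get $d(\sigma)\ge n+m-N$ from Lemma 3.2.

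Conversely, take a pair $(V,W)$ attaining $d=d(\sigma)$. Complete the columns of $V$ to a basis of $R^m$ by vectors $a_1,\dots,a_{m-d}$. Let $\phi$ and $\phi_j$ be given by Lemma 3.3 for $(V,W)$ and $(a_j,b)$. Define a $C^{1,1}$ function on $R^n\times R^{m-d}$ by

$$\varphi(q,\xi)=\phi(q)+\sum_{j=1}^{m-d}\big[\phi_j(q+\xi_jb)-\phi_j(q)\big].$$

Up to linear functions of $q$, we have $W^\top\nabla_q\varphi(q,0)=V^\top\sigma(q)$ and $\partial_{\xi_j}\varphi(q,0)=\langle a_j,\sigma(q)\rangle$. Thus (2) holds with $Bq=(q,0)$ and $N=n+m-d$, and Lemma 3.1 supplies the model. ■

## 4 Convex bodies and polyhedral cones

In this section we show that Theorem 2.1 is sharp, and that exactly one variable can be saved in the worst polyhedral conic case. In Sections 4 and 5 we take

$$F(x,y)=My+x,\qquad x\in R^m,$$

where $M$ is positive definite but not necessarily symmetric.

For a subspace $L$ with basis matrix $Z$, put $R_L=Z(Z^\top MZ)^{-1}Z^\top$, and put $R_{\{0\}}=0$. Then $R_Lq$ is the unique $y\in L$ with $My-q\perp L$. This characterization shows that, if $0\ne\eta\in L$ and $L'=L\cap\eta^\perp$, then

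$$R_L-R_{L'}=\frac{R_L\eta\eta^\top R_L}{\langle\eta,R_L\eta\rangle}.\tag{3}$$

Let $Y$ be a pointed polyhedral cone with nonempty interior. Then $s$ is piecewise linear, with the following standard description (cf. Robinson [11]). A face $\Phi$ with span $L$ gives the cell $-(M\Phi+N_\Phi)$, where $N_\Phi$ is the normal cone to $Y$ on the relative interior of $\Phi$. On this cell $s(x)=-R_Lx$. Two cells share a wall exactly when one of the faces is a facet of the other. By (3), this wall has

$$\kappa=R_L\eta,\qquad\nu=R_L^\top\eta.\tag{4}$$

For the vertex and an edge with direction $e$, we may take $\kappa=\nu=e$. Thus the kinks and the normals both span $R^m$, and Theorem 3.1 applies. Summing (3) along a chain of faces, we also see that every compatible pair satisfies

$$V^\top R_LW\ \text{ is symmetric whenever $L$ is the span of a face.}\tag{5}$$

**Theorem 4.1** *For each $m\ge3$ there is a convex body $Y\subset R^m$ such that, for every positive definite $M$,*

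$$\operatorname{cd}(s,0)=\begin{cases}m&\text{if }M=M^\top,\\2m&\text{if }M\ne M^\top.\end{cases}$$

**Proof.** *1. Construction of $Y$.* Start with the strictly convex body

$$Y_0=\{(u,t)\in R^{m-1}\times[0,1]:\|u\|\le t(1-t)\},$$

whose boundary is smooth for $0<t<1$. For a unit vector $\omega\in R^{m-1}$, the tangent space at $(t(1-t)\omega,t)$ tends to $E_\omega=(\omega,-1)^\perp$ as $t\downarrow0$.

Choose distinct smooth boundary points $p_k\to0$, with outer unit normals $\eta_k$, and orthonormal bases $e_k^1,\dots,e_k^{m-1}$ of $\eta_k^\perp$. Arrange that every orthonormal pair in every $E_\omega$ is a cluster point of $(e_k^1,e_k^2)$. Take pairwise disjoint open balls $O_k$ centered at $p_k$, and put

$$v_k=p_k-\epsilon_k\eta_k,\qquad K_k=\Big\{y:\langle\eta_k,y\rangle+\epsilon_k\sum_i|\langle e_k^i,y\rangle|\le0\Big\}.$$

By strict convexity, $\langle\eta_k,p_k-y\rangle$ has a positive lower bound on $Y_0\setminus O_k$. So for small enough $\epsilon_k\in(0,1/k)$ we have $v_k\in O_k\cap\operatorname{int}Y_0$ and $Y_0\setminus O_k\subset v_k+K_k$. The convex body

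$$Y=Y_0\cap\bigcap_k(v_k+K_k)$$

then coincides with $v_k+K_k$ near $v_k$.

*2. Tangent maps.* Near $-Mv_k$, the response is a translate of the response for the cone $K_k$. This cone has an edge generated by $e_k^1-\epsilon_k\eta_k$, and a two-dimensional face generated by that vector and $e_k^2-\epsilon_k\eta_k$. Consider either the wall between the vertex and the edge, or the wall between the edge and the face.

Choose $x_k\to0$ in the relative interior of the translated wall, close to $-Mv_k$. Choose $t_k\downarrow0$ so fast that, on $\|q\|\le k$, the quotient in Definition 3.1 involves only the two adjacent cells. Pass to subsequences, using (3) and the continuity of $R_L$ in $L$. We find that for every plane $L\subset E_\omega$ and all unit vectors $e,\eta\in L$, each of

$$(\kappa,\nu)=(e,e),\qquad(\kappa,\nu)=(R_L\eta,R_L^\top\eta)\tag{6}$$

occurs at a wall of some piecewise linear tangent map of $s$ at $0$.

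*3. The bounds.* Take a model with $N$ variables near $0$, and let $A,B$ be given by Lemma 3.1. The vectors $e$ in (6) span $R^m$, so $A$ and $B$ have rank $m$ by Lemma 3.2. Hence $N\ge m$. If $M=M^\top$, this bound is attained by minimizing $\frac12\langle My,y\rangle+\langle x,y\rangle$ over $Y$.

Now let $J=M-M^\top\ne0$, and suppose that $N<2m$. Then $A^\top a=Bb$ for some $a\ne0$ and some $b$. By Lemma 3.2, for all pairs in (6),

$$\langle b,\nu\rangle=0\ \Longrightarrow\ \langle a,\kappa\rangle=0 .$$

Let $L\subset E_\omega$ be a plane on which the bilinear form of $J$ is not zero. Choose a unit vector $\eta\in L$ with $\langle b,R_L^\top\eta\rangle=0$. The first pair in (6), with $e$ parallel to $R_L^\top\eta$, gives $a\perp R_L^\top\eta$. The second gives $a\perp R_L\eta$.

These two vectors have the same positive inner product with $\eta$, so they are either equal or independent. But $R_L-R_L^\top=-R_LJR_L^\top$ restricts to a nonzero skew map of the plane $L$, which is injective. Hence they are independent, and $a\perp L$.

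If the form of $J$ is not zero on $E_\omega$, such planes span $E_\omega$, and so $a$ is parallel to $(\omega,-1)$. If the form is zero on $E_\omega$, then $J$ has rank two and its range contains $(\omega,-1)$. This happens for at most two values of $\omega$. Since $m\ge3$, the vector $a$ is parallel to $(\omega,-1)$ for infinitely many $\omega$, which is impossible. Thus $N\ge2m$, and Theorem 2.1 gives equality. ■

**Theorem 4.2** *Let $Y$ be a pointed polyhedral cone with nonempty interior. Then $\operatorname{cd}(s,0)\le2m-1$. Equality holds if $\operatorname{rank}(M-M^\top)\ge m-1$ and*

(Q) *no nonzero quadratic form vanishes on all edges of $Y$, and none vanishes on all facet normals of $Y$.*

*Cones with property (Q) exist for every $m\ge3$.*

**Proof.** The inequality follows from Theorem 3.1. For the equality, a linear change of variables which preserves the hypotheses allows us to assume that $M=I+J$ with $J$ skew.

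Suppose that $d(s)\ge2$. Take two columns $v_1,v_2$ of $V$ and the corresponding columns $w_1,w_2$ of $W$ from a compatible pair of full rank. The matrix $T=w_1v_2^\top-w_2v_1^\top$ has rank two, and (5) gives $\operatorname{tr}(R_LT)=0$ for every face.

For an edge with direction $e$, this says that $\langle e,Te\rangle=0$. For a facet with normal $\eta$, formula (3) with $L=R^m$ gives $\langle\eta,M^{-1}TM^{-1}\eta\rangle=0$. By (Q), both $T$ and $M^{-1}TM^{-1}$ are skew. Hence

$$M^{-1}TM^{-1}=M^{-\top}TM^{-\top}.$$

Since $M$ and $M^\top$ commute, this is equivalent to $M^\top TM^\top=MTM$, that is, $JT=-TJ$. So $J$ preserves the range of $T$, a plane on which $T$ is invertible. Skew maps of a plane commute, and therefore $J$ vanishes on this plane. This contradicts the rank assumption, so $d(s)=1$.

To obtain (Q), take the cone over a polytope close to the unit ball of the $\ell_4$ norm in $R^{m-1}$. Suppose that (Q) failed along a sequence of polytopes converging to this ball. Every extreme point of the ball is a limit of vertices, and the same holds for the polars. So a nonzero polynomial of degree at most two would vanish on the unit sphere of $\ell_p$, for $p=4$ or $p=4/3$. Its linear part would be zero by central symmetry, and $\|\cdot\|_p^2$ would be a quadratic form. This is false when $m-1\ge2$. ■

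## 5 Linear complementarity constraints

In this section $Y=R^m_+$, so that $s(x)$ solves

$$y\ge0,\qquad My+x\ge0,\qquad\langle y,My+x\rangle=0.$$

The faces correspond to sets $K\subset\{1,\dots,m\}$, and $R_K$ is the matrix $M_{KK}^{-1}$ padded with zeros. We say that $M$ has *no zero minor* if all its square submatrices are nonsingular.

The orthant is linked to principal minors by the identity

$$\frac{d}{d\epsilon}\det(M+\epsilon T)_{KK}\Big|_{\epsilon=0}=\det M_{KK}\cdot\operatorname{tr}(R_KT).\tag{7}$$

Loewy [9] showed that, under irreducibility and rank conditions, the principal minors determine a matrix up to diagonal similarity and transposition. We need an infinitesimal version. For generic $M$ it amounts to the known dimension of the variety of principal minors (see [8]). We prove it under explicit hypotheses.

**Lemma 5.1** *Suppose that $M$ has no zero minor and is not symmetrizable. If $\operatorname{tr}(R_KT)=0$ for all $K$, then $T_{ij}=M_{ij}(p_i-p_j)$ for some numbers $p_1,\dots,p_m$.*

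**Proof.** All the derivatives (7) vanish. Put $\tau_{ij}=T_{ij}/M_{ij}$. The minors of orders one and two give $\tau_{ii}=0$ and $\tau_{ij}=-\tau_{ji}$. Those of order three then give

$$(M_{ij}M_{jk}M_{ki}-M_{ji}M_{kj}M_{ik})(\tau_{ij}+\tau_{jk}+\tau_{ki})=0.$$

Call the triple $ijk$ *twisted* if the first factor is nonzero, and *active* if the second is nonzero. No triple is both.

We use two normalizations. Each preserves the vanishing of (7), the absence of zero minors and the types of all triples.

(a) By multiplying $M$ and $T$ on the left by a nonsingular diagonal matrix, we can make one chosen row of $M$ equal to the corresponding column.

(b) By subtracting a matrix $(M_{ij}(p_i-p_j))$ from $T$, we can make one chosen row of $\tau$ vanish. The subtracted matrix is the derivative at $0$ of $e^{\epsilon P}Me^{-\epsilon P}$ with $P=\operatorname{diag}(p)$, and this family has constant principal minors.

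We claim that no set of four indices contains both a twisted and an active triple. By (a) at their common index, if three of its triples are untwisted then so is the fourth. By (b), the same holds for inactive triples. A counterexample therefore has two twisted triples $ijk$, $ijl$ and two active triples $ikl$, $jkl$.

Apply (a) at $k$ and (b) at $i$. On these four indices, $M$ is now symmetric except that $M_{ij}\ne M_{ji}$, and $\tau$ is zero except that $\tau_{kl}=-\tau_{lk}\ne0$. In the derivative of the minor of order four, all terms other than the four-cycles cancel. What remains is

$$\tau_{kl}M_{kl}(M_{ij}-M_{ji})(M_{ik}M_{jl}-M_{il}M_{jk})\ne0.$$

This contradiction proves the claim.

Now apply (a) and (b) at the index $1$. Let $\mathcal A$ be the set of pairs $\{i,j\}$ with $M_{ij}\ne M_{ji}$, and $\mathcal B$ the set of pairs with $\tau_{ij}\ne0$. These are the pairs for which $1ij$ is twisted or active, respectively. The set $\mathcal A$ is nonempty because $M$ is not symmetrizable. By the claim, and since no triple has both types, every pair in $\mathcal A$ is disjoint from every pair in $\mathcal B$.

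Suppose that $\{i,j\}\in\mathcal A$ and $\{k,l\}\in\mathcal B$. The other four pairs among these indices meet both, so they belong to neither set. Then $ijk$ is twisted and $ikl$ is active, contrary to the claim. Hence $\mathcal B$ is empty and the normalized $T$ is zero. ■

**Lemma 5.2** *Suppose that $M$ has no zero minor and is not symmetrizable. Then there are no $m\times3$ matrices $V,W$ of rank three such that $V^\top R_KW$ is symmetric for all $K$.*

**Proof.** Suppose there are, and let $v_i,w_i\in R^3$ be their rows. In terms of the vector product, symmetry means that

$$\sum_{i,j}(R_K)_{ij}\,v_i\times w_j=0\qquad\forall K.$$

Apply Lemma 5.1 to each of the three components. We obtain points $p_i\in R^3$ with

$$v_i\times w_j=M_{ji}(p_j-p_i)\qquad\forall i,j.$$

The left sides span $R^3$, because both the $v_i$ and the $w_j$ do. Hence, for each fixed $i$, the vectors $p_j-p_i$ span $R^3$. They are all orthogonal to $v_i$, since $M_{ji}\ne0$. Thus $V=0$, a contradiction. ■

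**Theorem 5.1** *Let $Y=R^m_+$, and let $M$ be positive definite with no zero minor. Then*

$$\operatorname{cd}(s,0)=\begin{cases}m&\text{if $M$ is symmetrizable,}\\2m-2&\text{otherwise.}\end{cases}$$

**Proof.** By Theorem 3.1, we must show that $d(s)=m$ in the first case and $d(s)=2$ in the second.

If $DM$ is symmetric, then so is each $DR_K$, since its nonzero block is $D_{KK}(DM)_{KK}^{-1}D_{KK}$. So $D\kappa\nu^\top$ is symmetric at every wall. The pair $(D,I)$ is compatible, and $d(s)=m$.

If $M$ is not symmetrizable, (5) and Lemma 5.2 give $d(s)\le2$. For the reverse inequality, take the rank two matrices

$$V=[\,e_1,\ M^\top e_1\,],\qquad W=[\,e_1,\ Me_1\,].$$

By (4), the walls have $\kappa=R_Ke_j$ and $\nu=R_K^\top e_j$ with $j\in K$. There are three cases.

| Case | $V^\top\kappa$ | $W^\top\nu$ |
|---|---|---|
| $j=1$ | $((R_K)_{11},\,1)$ | $((R_K)_{11},\,1)$ |
| $1\in K$, $j\ne1$ | $((R_K)_{1j},\,0)$ | $((R_K)_{j1},\,0)$ |
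| $1\notin K$ | $(0,\,(MR_K)_{1j})$ | $(0,\,(R_KM)_{j1})$ |

By Cramer's rule, $(R_K)_{j1}$ in the second case and $(R_KM)_{j1}$ in the third are, up to sign, quotients of minors of $M$. They are therefore nonzero, and the pair is compatible. ■

**Remark 5.1** For $m\ge3$, the second case covers an open dense set of positive definite matrices. In the first case $D$ may have entries of both signs, which corresponds to a follower solving a convex-concave saddle point problem.

If the constraints of the new follower may depend on $x$, then $m$ variables suffice. Indeed, $s(x)$ minimizes $\langle y,My+x\rangle$ subject to the $2m$ constraints $y\ge0$ and $My+x\ge0$ (see [3]). The next result shows that at most two of these constraints can be saved, however many variables are used.

**Theorem 5.2** *Let $Y=R^m_+$, and let $M$ be positive definite, with no zero minor and not symmetrizable. Suppose that $s(x)=\pi(x,z(x))$ near $0$, where $\pi$ is $C^1$ and $z(x)$ is a continuous solution of*

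$$\text{minimize } g(x,z)\quad\text{subject to } c(x,z)\le0.$$

*Assume that $g$ and the finitely many $c_i$ are $C^2$ and convex in $z$, with $\nabla^2_{zz}g$ positive definite. Assume also one of the following:*

- *$c$ is affine in $(x,z)$;*
- *the gradients $\nabla_zc_i$ of the constraints binding at $(0,z(0))$ are linearly independent.*

*Then at least $2m-2$ constraints are binding at $(0,z(0))$.*

**Proof.** By continuity we may discard the other constraints. Let $p$ be the number that remain, and let $\mathcal L$ be the Lagrangian. Under either assumption, for $x$ near $0$ there is a Kuhn-Tucker multiplier whose support $\Lambda$ indexes linearly independent rows of $G=\nabla_zc(0,z(0))$.

Fix $q$, and choose $t_k\downarrow0$ so that $\Lambda$ is the same for all $x=t_kq$. The multipliers converge to a multiplier $\lambda$ for $x=0$. Put $H=\nabla^2_{zz}\mathcal L$ and $E=\nabla^2_{zx}\mathcal L$, evaluated at $(0,z(0),\lambda)$. These matrices do not depend on $q$, because either $c$ is affine or $\lambda$ is unique. Moreover $H$ is positive definite.

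The implicit function theorem, applied to $\nabla_z\mathcal L=0$, $c_\Lambda=0$, gives

$$\frac{z(t_kq)-z(0)}{t_k}\to-H^{-1}Eq-H^{-1}G^\top S_\Lambda Bq .$$

Here $B=\nabla_xc(0,z(0))-GH^{-1}E$, and $S_\Lambda$ is the symmetric matrix $(G_\Lambda H^{-1}G_\Lambda^\top)^{-1}$ padded with zeros to size $p\times p$. Since $s$ is positively homogeneous, $s(q)=Cq+AS_\Lambda Bq$ with $A$ and $C$ independent of $q$.

A cell cannot be covered by finitely many proper subspaces, so each $-R_K$ equals $C+AS_\Lambda B$ for some $\Lambda$. As $R_\emptyset=0$, we get $R_K=AS'_KB$ with $S'_K$ symmetric. Taking $K=\{1,\dots,m\}$ shows that $A$ and $B$ have rank $m$. If $p\le2m-3$, there are $m\times3$ matrices $V,W$ of rank three with $A^\top V=BW$. Then every $V^\top R_KW=(BW)^\top S'_K(BW)$ is symmetric, contrary to Lemma 5.2. ■

The least number of constraints in Theorem 5.2 thus lies between $2m-2$ and $2m$. We have not determined its exact value.

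## 6 Examples

The examples in this section illustrate the jump in dimension, the role of the hypothesis on minors, and the passage to nonlinear data.

**Example 6.1** Three firms choose outputs $y_i\ge0$, and the leader sets their net unit costs $x_i$. With indices taken modulo $3$, firm $i$ minimizes

$$\tfrac12y_i^2+y_i\big(\tfrac12y_{i+1}+b\,y_{i+2}+x_i\big),\qquad\tfrac13\le b\le\tfrac23 .$$

The equilibrium is the response for $Y=R^3_+$ and

$$M=\begin{pmatrix}1&\frac12&b\\b&1&\frac12\\\frac12&b&1\end{pmatrix}.$$

This matrix is positive definite. Up to sign, its minors of order two are $1-\frac b2$, $b-\frac14$ and $\frac12-b^2$, none of which is zero. Symmetrizability requires $M_{12}M_{23}M_{31}=M_{21}M_{32}M_{13}$, that is, $b=\frac12$. By Theorem 5.1, the classical dimension is $3$ for the symmetric Cournot game $b=\frac12$, and $4$ for every other $b$ in the interval.

**Example 6.2** Let $Y=R^2_+$ and $M=\begin{pmatrix}1&0\\1&1\end{pmatrix}$. By (4), the kink $e_2$ occurs both with the normal $e_2$ and with the normal $e_2-e_1$. No pair of invertible matrices can be compatible with both walls. Hence $d(s)=1$ and $\operatorname{cd}(s,0)=3=2m-1$. The hypothesis on minors therefore cannot be dropped from Theorem 5.1.

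**Example 6.3** Let $Y=R^m_+$, and let $F$ satisfy the assumptions of Theorem 2.1. Suppose that $F(x_0,0)=0$, that $\nabla_xF(x_0,0)$ has a right inverse $\Gamma$, and that $M=\nabla_yF(x_0,0)$ has no zero minor and is not symmetrizable. Let $s_M$ be the response for $My+x$.

The point $y=s(x_0+t\Gamma q)$ is $O(t)$ and satisfies $F(x_0+t\Gamma q,y)=My+tq+o(t)$. Hence $y=s_M(tq+o(t))$, so $s_M$ is a tangent map of $q\mapsto s(x_0+\Gamma q)$ at $0$. A model of $s$ restricts to a model of this map, and by Lemma 3.1 it yields a model of $s_M$ with the same number of variables. Theorems 2.1 and 5.1 give

$$2m-2\le\operatorname{cd}(s,x_0)\le2m.$$

## References

[1] G. Auchmuty, Variational principles for variational inequalities, *Numerical Functional Analysis and Optimization* **10**(1989), 863-874.

[2] D. Aussel, D. Salas and M. Schmidt, Are single-leader-multi-follower problems particular cases of bilevel optimization?, arXiv:2610.23458 (2026).

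[3] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[4] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming* **53**(1992), 99-110.

[5] R. Gribonval and M. Nikolova, A characterization of proximity operators, *Journal of Mathematical Imaging and Vision* **62**(2020), 773-789.

[6] A.B. Hempel, P.J. Goulart and J. Lygeros, Every continuous piecewise affine function can be obtained by solving a parametric linear program, *Proceedings of the European Control Conference* (2013), 2657-2662.

[7] T. Larsson and M. Patriksson, A class of gap functions for variational inequalities, *Mathematical Programming* **64**(1994), 53-79.

[8] S. Lin and B. Sturmfels, Polynomial relations among principal minors of a $4\times4$-matrix, *Journal of Algebra* **322**(2009), 4121-4131.

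[9] R. Loewy, Principal minors and diagonal similarity of matrices, *Linear Algebra and its Applications* **78**(1986), 23-64.

[10] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bulletin de la Société Mathématique de France* **93**(1965), 273-299.

[11] S.M. Robinson, Normal maps induced by linear transformations, *Mathematics of Operations Research* **17**(1992), 691-714.

[12] J.J. Ye, D.L. Zhu and Q. Zhu, Generalized bilevel programming problems, Report DMS-646-IR, Department of Mathematics and Statistics, University of Victoria (1993).
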